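\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{{\cal X}}
\newcommand{\G}{{\cal G}}
\newcommand{\Pb}{{\mathbb{P}}}
\newcommand{\Eb}{{\mathbb{E}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\var}{\operatorname{Var}}
\title{The price of recursion in functional kernel regression:\\ a cubic law for linear recursions with $m$ registers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the mean square error of recursive kernel regression at a given curve can be reduced if the recursion keeps $m$ linear combinations of the responses instead of one. The regression function is Lipschitz at that curve, and the errors are uncorrelated and homoscedastic given the covariates. The covariates are strongly mixing at rate $k^{-2}$ and satisfy a joint small ball condition, and their small ball probability is regularly or Gamma varying. We prove that, for infinitely many sample sizes, the maximal risk of any such recursion exceeds that of the best non-recursive linear estimator by the equivalent of a fraction of order at least $m^{-3}$ of the sample. An explicit recursion, tuned with the model parameters, attains this order for the conditional risk. We also find, with its exact constant as $m\to\infty$, the smallest variance with which such a recursion can reproduce the Nadaraya--Watson estimator with a triangular or a positive Lipschitz kernel.\bigskip

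\noindent{\bf Classcode:} 62G08, 62G20, 62L12, 62C20.
\end{abstract}

\section{Introduction}
This paper concerns the estimation of a regression function $r$ at a point $\chi$ of a function space, when the observations arrive one at a time and are not kept. The standard non-recursive tool is the kernel estimator of Ferraty and Vieu \cite{FV}. Amiri et al.\ \cite{ACT} introduced a family of recursive versions. Amiri and Thiam \cite{AT} studied this family for strongly mixing covariates and gave an expansion of its mean square error with explicit constants. In such an estimator each observation keeps the bandwidth in force when it arrived, which becomes too large as the sample grows. One may hope to improve the constants by spending a little more memory.

The efficiency of particular on-line smoothers has been studied in finite dimension by Hall and Patil \cite{HP} and by Kong and Xia \cite{KX}. The closest work that we know is by Yang and Yao \cite{YY}. To estimate the mean and covariance of streamed curves, they keep local linear statistics for $m$ candidate bandwidths, and they guarantee a relative loss of efficiency of order $1/m$. Quan and Lin \cite{QL} study the memory needed to reach the optimal rate for a whole regression function. We know of no lower bound on the loss of efficiency that covers all linear recursions with a given amount of memory.

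Our purpose is to prove such a bound and to show that its order is attained. We consider all recursions that are linear in the responses and have an $m$-dimensional state. We use the maximal conditional risk over functions that are Lipschitz at $\chi$, under assumptions (A1)--(A3) below on the small ball probability, the dependence and the errors. The smallest possible loss turns out to be positive for every $m$ and of exact order $m^{-3}$, in finite and in infinite dimension. The same order holds for local linear smoothing in Euclidean space. Nonlinear recursions are not considered.

Section \ref{model} defines the estimators. Section \ref{results} contains the assumptions and the results, and Section \ref{proofs} the proofs.

\section{Recursive regression estimates with $m$ registers}\label{model}
Let $\X_1,\X_2,\dots$ be identically distributed in a semi-normed space, let $\G$ be the $\sigma$-field that they generate, and let $Y_i=r(\X_i)+\varepsilon_i$, with errors of variance $\sigma^2>0$. Put $t_i=\|\X_i-\chi\|$ and $F(h)=\Pb(t_1\le h)$. An estimator is \emph{linear} if $\tilde r_n=\sum_{i\le n}w_{n,i}Y_i$ with $\G$-measurable weights. It is an \emph{$m$-register estimator} if
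\begin{equation}\label{rec}
S_0=0\in\R^m,\qquad S_n=A_nS_{n-1}+B_nY_n,\qquad \tilde r_n=C_nS_n,
\end{equation}
where $A_n,B_n,C_n$ are arbitrary $\G$-measurable matrices of sizes $m\times m$, $m\times1$ and $1\times m$. Only the memory spent on the responses is counted. The estimators of \cite{ACT,AT},
$$r_n^{[\ell]}(\chi)=\frac{\sum_{i\le n}Y_iF(h_i)^{-\ell}K(t_i/h_i)}{\sum_{i\le n}F(h_i)^{-\ell}K(t_i/h_i)},$$
have $m=1$ for every $\ell$, kernel and bandwidth sequence. Definition \eqref{rec} also allows signed kernels, restarts, bandwidths chosen from the covariates, and combinations of several values of $\ell$.

Fix $L>0$ and let ${\cal L}=\{r:|r(x)-r(\chi)|\le L\|x-\chi\|\text{ for all }x\}$. The risk is
$$R_n(\tilde r)=\sup_{r\in{\cal L}}\Eb\left[(\tilde r_n-r(\chi))^2\mid\G\right].$$
For nonnegative weights with sum one, the supremum is attained at $r(x)=L\|x-\chi\|$. Thus $R_n$ is the conditional version of the error in \cite[Theorem 2]{AT}, with $\zeta'(0)=L$.

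Time is measured on the logarithmic scale. Put $G(h)=\int t(h-t)_+dF(t)$ and, for $v\in\R$, define
$$e^vG(h(v))=\frac{\sigma^2}{L^2},\qquad N(v)=e^vF(h(v)),\qquad R^\circ(v)=\frac{\sigma^2h(v)}{e^v\int_0^{h(v)}F(t)dt}.$$
Under (A1), $h$ is a decreasing bijection from $\R$ onto $(0,\infty)$. From now on $h_n$, $N_n$ and $R_n^\circ$ denote the values at $v=\ln n$. We shall see that $R^\circ_n$ is the non-recursive benchmark, so we write
$$R_n(\tilde r)=R_n^\circ+\frac{\sigma^2}{nF(h_n)}\,\Delta_n(\tilde r).$$

The estimator that attains the optimal order keeps triangular kernel sums on a grid of future bandwidths, which is refined as they approach. Fix a small $\delta>0$, and put $\Lambda=\ln16$, $J=\lfloor\frac78\log_2(1/\delta)\rfloor$ and $\omega=2^J\delta$. The grid at time $n$ is
$$T_n=\bigcup_{j=0}^J\left\{y\in2^j\delta\mathbb Z:\ \ln n-\delta<y\le\ln n+(j+1)\Lambda\right\}.$$
Let $y_n^+$ be the first multiple of $\omega$ beyond $\ln n+(J+1)\Lambda$. Let ${\cal S}_n$ be the space of continuous functions on $[0,h(\min T_n)]$ that vanish on $[0,h(y_n^+)]$ and are affine between consecutive points of $h(T_n\cup\{y_n^+\})$. Define $\varphi_n\in{\cal S}_n$ by $\varphi_n(h(y))=(h(y)-t_n)_+$ for $y\in T_n$, and set, with $0/0=0$,
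\begin{equation}\label{est}
r_n^\delta=\frac{\sum_{i\le n}Y_i\varphi_i(h_n)}{\sum_{i\le n}\varphi_i(h_n)}.
\end{equation}
A grid point is removed only after time has passed it, so each element of ${\cal S}_{n-1}$ restricts to an element of ${\cal S}_n$. Hence $\sum_{i\le n}Y_i\varphi_i$ is determined by its values on $h(T_n)$, and these obey \eqref{rec}. The register of a new grid point is initialized by linear interpolation. The number of registers is
\begin{equation}\label{count}
|T_n|\le 1+\sum_{j=0}^J\left(\frac{\Lambda}{2^j\delta}+1\right)\le\frac{2\Lambda}\delta+J+2.
\end{equation}
The denominator is updated in the same way, so no past covariate has to be stored.

\section{Assumptions and main results}\label{results}
\subsection{Assumptions}
\begin{enumerate}
\item[(A1)] $F(0)=0$, $F(h)>0$ for $h>0$, and one of the following holds as $h\to0$.
\begin{enumerate}
\item[(i)] There is $d\in(0,\infty)$ such that $F(sh)/F(h)\to s^d$ for all $s>0$.
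\item[(ii)] There is a positive function $\vartheta$ such that $F(h+x\vartheta(h))/F(h)\to e^x$ for all real $x$. We then put $d=\infty$.
\end{enumerate}
\item[(A2)] $(\X_i)$ is strongly mixing with $\alpha(k)\le ck^{-2}$, and $\sup_{i\ne j}\Pb(t_i\le h,\,t_j\le h)\le cF(h)^2$.
\item[(A3)] Given $\G$, the errors are centered and uncorrelated, with variance $\sigma^2$.
\end{enumerate}
Condition (A1)(i) is (H3) of \cite{AT} with $\tau_0(s)=s^d$. Condition (A1)(ii), called Gamma variation, describes infinite-dimensional covariates. Mas \cite{Mas} proved it for Gaussian curves in a Hilbert space when $\chi$ is their mean. Condition (A2) is the counterpart of (H5) of \cite{AT}, with equal radii. Condition (A3) is not made there. It gives
$$\Eb\left[(\tilde r_n-r(\chi))^2\mid\G\right]=\Big(\sum_iw_{n,i}r(\X_i)-r(\chi)\Big)^2+\sigma^2\sum_iw_{n,i}^2.$$

\subsection{Main results}
We use the notation
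$$\kappa=\frac1{d+2}\in[0,\tfrac12),\qquad \nu=1-2\kappa,\qquad \psi(x)=\int_0^xe^{-\kappa u}du,\qquad\psi_\pm=\max(\pm\psi,0).$$
We first identify the benchmark. The optimality of triangular weights goes back to Sacks and Ylvisaker \cite{SY}, and we only need it in the following form.

\begin{proposition}\label{bench}
Assume (A1)--(A3). Almost surely, the infimum of $\Delta_n$ over all linear estimators tends to $0$, and $\Delta_n\to0$ for the Nadaraya--Watson estimator with kernel $(1-s)_+$ and bandwidth $h_n$. Moreover, for $\lambda>0$,
\begin{equation}\label{size}
\frac{N_n}{\sigma^2}\left[R^\circ(\ln(\lambda n))-R^\circ_n\right]\to2(1-\kappa)\int_\lambda^1s^{-2\kappa-1}ds.
\end{equation}
If $d<\infty$, then $N_nR_n^\circ\to\sigma^2(1-\kappa)/\kappa$.
\end{proposition}
By \eqref{size}, a small value of $\Delta_n$ is equivalent to discarding a fraction close to $\Delta_n/(2-2\kappa)$ of the sample. This is the informative scale when $d=\infty$, because the risk then varies slowly with $n$.

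For a function $g$, let $\tau_m(g)$ be the sum of all but the $m$ largest eigenvalues of the integral operator on $L^2(0,\infty)$ with kernel
$$\Gamma_g(u,u')=e^{-\kappa(u+u')}\int_\R g(x-u)g(x-u')\,\nu e^{-\nu x}dx.$$

\begin{theorem}\label{lower}
Assume (A1)--(A3), and put $\gamma_m=(1-\kappa)^2\tau_m(\psi_+)$. For every $m\ge1$ and every $m$-register estimator,
$$\limsup_{n\to\infty}\Delta_n(\tilde r)\ge\gamma_m>0\quad a.s.$$
The same bound holds when $R_n$ is replaced by the unconditional risk $\sup_{r\in\cal L}\Eb(\tilde r_n-r(\chi))^2$. Furthermore,
$$\liminf_{m\to\infty}m^3\gamma_m\ge\frac{256}{3\pi^4}\,\nu(1-\kappa)^2.$$
\end{theorem}
Theorem \ref{lower} limits every improvement of \cite[Theorem 2]{AT} by linear recursions with finite memory. It needs no regularity of the coefficients, such as (H4) of \cite{AT}. For nonnegative weights with sum one, it bounds the error at the single function $L\|x-\chi\|$. The bound has to involve many sample sizes, since one register can serve any single sample size optimally.

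\begin{theorem}\label{upper}
Assume (A1)--(A3). There is $m_0$, depending only on $d$, such that for $m\ge m_0$ the estimator \eqref{est} with $\delta=2\Lambda/(m-\sqrt m)$ has at most $m$ registers, has nonnegative weights, and satisfies
$$\limsup_{n\to\infty}\Delta_n(r^\delta)\le\frac{16\,\nu(1-\kappa)^2}{m^3}\quad a.s.$$
\end{theorem}
For large $m$, the smallest fraction of the sample that is lost therefore lies between $0.43$ and $8$ times $\nu(1-\kappa)/m^3$. We do not determine the exact constant, but the two theorems give the number of registers needed for a prescribed small loss within a factor $2.7$. The tuning of \eqref{est} uses $F$ and $L/\sigma$, as does the optimal tuning of $r_n^{[\ell]}$.

The order $m^{-3}$ persists for second order smoothness, where the local linear estimator with the Epanechnikov kernel is asymptotically the best linear one (Fan \cite{Fan}).

\begin{corollary}\label{loclin}
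Let the covariates take values in $\R^{d_0}$, with a density that is continuous and positive at $\chi$, and assume (A2)--(A3). Define $R_n^\circ$ with $t_i=\|\X_i-\chi\|^2$. Define $R_n$ with the class of $r$ such that $|r(x)-r(\chi)-l(x-\chi)|\le L\|x-\chi\|^2$ for some linear form $l$. Then, almost surely, the best linear risk is equivalent to $R_n^\circ$, and every $m$-register estimator has $\limsup R_n/R_n^\circ\ge1+c_1m^{-3}$. For large $m$, some $m$-register estimator has $\limsup R_n/R_n^\circ\le1+c_2m^{-3}$ almost surely. Here $c_1,c_2>0$ depend only on $d_0$.
\end{corollary}
This may be compared with the order $1/m$ guaranteed in \cite{YY} for a related problem with integrated risk.

Finally, one may want a recursion to reproduce a given non-recursive estimator. For this problem we obtain exact constants. Let $\hat r_n$ be the Nadaraya--Watson estimator with bandwidth $h_n$ and kernel $K$, in one of two cases.
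\begin{enumerate}
\item[(a)] $K$ is positive and Lipschitz on $[0,1]$ and zero elsewhere, so that (H2) of \cite{AT} holds. Put $M_2=\int_0^\infty K^2(e^{-\kappa x})\nu e^{-\nu x}dx$, which is the constant $M_2$ of that paper, and $\theta_m=\dfrac{4\nu K^2(1)}{\pi^2M_2\,m}$.
\item[(b)] $K(s)=(1-s)_+$. Put $\theta_m=\dfrac{128\,\nu(1-\kappa)}{3\pi^4m^3}$.
\end{enumerate}

\begin{theorem}\label{track}
Assume (A1)--(A3) and (a) or (b). Let $\epsilon>0$ and $m\ge m_0(\epsilon,K,d)$. Then
$$\limsup_{n\to\infty}\frac{\var(\tilde r_n-\hat r_n\mid\G)}{\var(\hat r_n\mid\G)}$$
is almost surely at least $(1-\epsilon)\theta_m$ for every $m$-register estimator. It is almost surely at most $(1+\epsilon)\theta_m$ for some $m$-register estimator whose weights eventually sum to one.
\end{theorem}
The jump of the kernel at $1$, which (H2) requires, thus makes the non-recursive estimator much harder to reproduce.

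\section{Proofs}\label{proofs}
The letter $c$ stands for constants that may change, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product. Define $x_i$ by $h(x_i)=t_i$. Observation $i$ arrives at time $\ln i$ and lies in the window up to time $x_i$. On $(-\infty,0]\times\R$ we consider the measures
$$M_v=\frac1{N(v)}\sum_{i\le e^v}\delta_{(\ln i-v,\ x_i-v)},\qquad M(db,dx)=e^b\,\nu e^{-\nu x}\,db\,dx.$$
Functions of $x$ are also regarded as functions of $(b,x)$. Integration by parts gives
\begin{equation}\label{mom}
\int\psi_+dM=\frac1{1-\kappa},\qquad\int\psi_+^2dM=\frac2{1-\kappa}.
\end{equation}

\subsection{Preliminary lemmas}
\begin{lemma}\label{scale}
Under (A1) there is a positive function $a$ such that, as $v\to\infty$, locally uniformly in $x$,
\begin{equation}\label{sc1}
\frac{F(h(v+x))}{F(h(v))}\to e^{-\nu x},\qquad\psi_v(x):=\frac{h(v)-h(v+x)}{a(v)}\to\psi(x),
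\end{equation}
\begin{equation}\label{sc2}
\frac{a(v)}{h(v)}\to\kappa,\qquad L^2h(v)a(v)N(v)\to\frac{\sigma^2(1-\kappa)}\nu.
\end{equation}
For large $v$ we have $F(h(v+j))\le e^{-\nu j/2}F(h(v))$ for all integers $j\ge0$, and $\psi_v(x)\le ce^{\nu x/20}$ for all $x\ge0$. Finally, $\sum_{k\ge1}1/N(k\eta)<\infty$ for every $\eta>0$.
\end{lemma}
{\it Proof.} In case (i), $G(h)\sim h^2F(h)\,d/\{(d+1)(d+2)\}$. So $G$ varies regularly with index $d+2$, and $h(v+x)/h(v)\to e^{-\kappa x}$. Take $a=\kappa h$.

In case (ii) we use the standard properties of Gamma variation (see \cite{Mas,Res}):
$$\vartheta(h)/h\to0,\qquad\vartheta(h+x\vartheta(h))\sim\vartheta(h),\qquad\int_0^hF\sim\vartheta(h)F(h).$$
For fixed $x>0$ and small $h$,
$$(h-x\vartheta(h))\int_{h-x\vartheta(h)}^h(h-t)dF(t)\le G(h)\le h\int_0^hF.$$
The left side is equivalent to $h\vartheta(h)F(h)\{1-(1+x)e^{-x}\}$. Hence $G(h)\sim h\vartheta(h)F(h)$, and $G(h+x\vartheta(h))/G(h)\to e^x$. By monotonicity, $h(v+x)=h(v)-(x+o(1))\vartheta(h(v))$. Take $a(v)=\vartheta(h(v))$.

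This proves \eqref{sc1} and \eqref{sc2}. The convergence is locally uniform because the functions are monotone. The two exponential bounds follow by iteration, since the ratios of the values at $v+1$ and $v$ of $F(h(v))$ and of $h(v)-h(v+1)$ tend to $e^{-\nu}$ and $e^{-\kappa}$. For large $v$ we have $1/N(v)\le ca(v)\le c\{h(v)-h(v+\eta)\}$, so the series is dominated by a telescoping one. \hfill$\square$

\begin{lemma}\label{lln}
Under (A1)--(A2) the following holds on one event of probability one. Let $v_k\to\infty$. Let $f_k$ be Borel functions that vanish for $x<-c$ and satisfy $|f_k(b,x)|\le ce^{\nu x/10}$. Suppose that, for $M$-almost every $z$, $f_k(z_k)\to f(z)$ whenever $z_k\to z$. Then $\int f_kdM_{v_k}\to\int fdM$.
\end{lemma}
{\it Proof.} Let $Z(v,y)=\#\{i\le e^v:t_i\le h(y)\}$ and write $F=F(h(y))$. Then $\Eb Z(v,y)=\lfloor e^v\rfloor F$, and by (A2)
$$\var Z(v,y)\le e^v\Big[F+c\sum_{k\ge1}\min(F^2,k^{-2})\Big]\le ce^vF.$$
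Chebyshev's inequality, Lemma \ref{scale} and the Borel--Cantelli lemma show that, almost surely,
$$Z(v+b,v+x)/N(v)\to e^{b-\nu x}$$
along $v\in\eta\mathbb N$, for all rational $b$, $x$ and $\eta>0$. Since $Z$ is monotone in each argument, and $N(v+u)/N(v)\to e^{2\kappa u}$ locally uniformly, this extends to all $b,x$ and to real $v\to\infty$. So $M_v\to M$ weakly on each set $\{x\ge-c\}$.

For large integers $k$ and all integers $j\ge0$, Chebyshev's inequality also gives
$$\Pb\left(Z(k,k+j)>2N(k)e^{-\nu j/8}\right)\le ce^{-\nu j/4}/N(k),$$
which is summable in $(k,j)$. Hence, almost surely, $M_v(x\ge y)\le ce^{-\nu y/8}$ for all large $v$ and all $y\ge0$. The $f_k$ are therefore uniformly integrable, and the extended continuous mapping theorem applies. \hfill$\square$

\medskip
In the next lemma $h,a,N$ are evaluated at $v=\ln n$. Put
$$f=\big((h-t_i)_+\big)_{i\le n},\qquad\beta=\frac{L^2h}{\sigma^2+L^2|f|^2},\qquad w_n^\circ=\beta f,\qquad Q_n=\sigma^2\beta h.$$

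\begin{lemma}\label{ident}
Assume (A1)--(A3). At the function $r(x)=L(h-\|x-\chi\|)_+$, which belongs to $\cal L$, a linear estimator with weights $w$ has conditional mean square error at least
\begin{equation}\label{id1}
Q_n+\sigma^2|w-w^\circ_n|^2.
\end{equation}
If the weights are nonnegative with sum one, and $\Pi=\sum_iw_i(t_i-h)_+$, then
\begin{equation}\label{id2}
R_n=Q_n+\sigma^2|w-w_n^\circ|^2+2\sigma^2\beta\Pi+L^2\left(\Pi-\langle w-w_n^\circ,f\rangle\right)^2.
\end{equation}
Moreover $\Eb Q_n\ge R_n^\circ$ and, almost surely, $Q_n=R_n^\circ+o(1/N)$ and $\beta aN\to1-\kappa$.
\end{lemma}
{\it Proof.} We have $h-\beta|f|^2=\sigma^2\beta/L^2$. Expanding around $w_n^\circ$ shows that, for every vector $w$ and real number $\Pi$, the right side of \eqref{id2} equals
$$L^2(h-\langle w,f\rangle+\Pi)^2+\sigma^2|w|^2.$$
The choice $\Pi=0$ gives \eqref{id1}. For nonnegative weights with sum one, the largest bias is $L\sum w_it_i=L(h-\langle w,f\rangle+\Pi)$, which gives \eqref{id2}.

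Put $z_n=L^2|f|^2/\sigma^2$, so that $Q_n=L^2h^2/(1+z_n)$. The definition of $h$ gives $\sigma^2+L^2\Eb|f|^2=L^2nh\int_0^hF$. Therefore
\begin{equation}\label{Ro}
R_n^\circ=L^2h^2/(1+\Eb z_n),
\end{equation}
and $\Eb Q_n\ge R_n^\circ$ by Jensen's inequality. By \eqref{mom},
\begin{equation}\label{sums}
\sum_if_i\sim\frac{aN}{1-\kappa},\qquad|f|^2\sim\frac{2a^2N}{1-\kappa}.
\end{equation}
This holds for the expectations by Lemma \ref{scale}, and almost surely by Lemma \ref{lln}. With \eqref{sc2} we obtain $z_n\sim\Eb z_n\sim2a/(\nu h)$. Hence $Q_n-R_n^\circ=o(ha)=o(1/N)$. Also $1+z_n\to1/\nu$, so $\beta aN\to1-\kappa$. \hfill$\square$

\medskip
The remaining lemmas treat two weight profiles together:
$$\text{(a)}\ \ g(x)=K(e^{-\kappa x})\mathbf 1_{\{x\ge0\}},\ \ q=0,\ \ g_0=K(1);\qquad\text{(b)}\ \ g=\psi_+,\ \ q=1,\ \ g_0=1.$$
In both cases the $q$-th derivative of $g$ jumps by $g_0$ at the origin. Put $p=2q+2$ and
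$$C_g=\frac{\nu g_0^2}{p-1}\Big(\frac p\pi\Big)^p,\qquad\mathbf g_n=N_n^{-1/2}\big(g(x_i-\ln n)\big)_{i\le n}.$$

\begin{lemma}\label{rank}
Assume (A1)--(A2), and let $\hat{\mathbf g}_n$ be random vectors with $|\hat{\mathbf g}_n-\mathbf g_n|\to0$ a.s. The weight vectors $w_n$ of any $m$-register estimator satisfy
$$\limsup_n|w_n-\hat{\mathbf g}_n|^2\ge\tau_m(g)\ \ a.s.,\qquad\limsup_n\Eb|w_n-\hat{\mathbf g}_n|^2\ge\tau_m(g).$$
\end{lemma}
{\it Proof.} For $i\le n'\le n$, \eqref{rec} gives
$$w_{n,i}=(C_nA_n\cdots A_{n'+1})(A_{n'}\cdots A_{i+1}B_i).$$
So the matrix $(w_{n,i})_{i\le n'\le n}$ has rank at most $m$ for each $n'$. This is the classical rank condition of linear system theory \cite{DV}.

Fix $U>0$ and an integer $s>m$. Put $\eta=U/s$, $n_k=\lfloor e^{k\eta}\rfloor$ and $I_k=\{i:n_{k-1}<i\le n_k\}$, and let
$$E_k=\sum_{j=1}^s\sum_{i\in I_k}\left(w_{n_{k+j},i}-\hat{\mathbf g}_{n_{k+j},i}\right)^2.$$
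By the Eckart--Young theorem, $E_k$ is at least the sum of all but the $m$ largest eigenvalues of the Gram matrix of the restrictions of $\hat{\mathbf g}_{n_{k+1}},\dots,\hat{\mathbf g}_{n_{k+s}}$ to $I_k$. By Lemma \ref{lln} with $v_k=k\eta$, and since $N_{n_{k+j}}/N(k\eta)\to e^{2\kappa j\eta}$, this Gram matrix converges almost surely to
$$(1-e^{-\eta})\big(\Gamma_g(j\eta,j'\eta)\big)_{j,j'\le s}.$$
Let $\tau(U,s)$ be the corresponding sum of eigenvalues for the limit. The blocks $I_k$ are disjoint, so almost surely
$$\liminf_{l\to\infty}\frac1l\sum_{k\le l}|w_{n_k}-\hat{\mathbf g}_{n_k}|^2\ge\liminf_{l\to\infty}\frac1l\sum_{k\le l-s}E_k\ge\tau(U,s).$$
By Fatou's lemma the same bound holds for the expectations.

The kernel $\Gamma_g$ is continuous and nonnegative definite, and $\Gamma_g(u,u)=e^{-u}\int g^2dM$ is integrable. Letting $s\to\infty$ and then $U\to\infty$, the associated step kernels converge to $\Gamma_g$ in Hilbert--Schmidt norm, and their traces converge to its trace. Hence $\tau(U,s)\to\tau_m(g)$. \hfill$\square$

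\begin{lemma}\label{weyl}
We have $\tau_m(g)>0$ for all $m$, and $\liminf_mm^{p-1}\tau_m(g)\ge C_g$.
\end{lemma}
{\it Proof.} We use Weyl's law in the following form (see \cite{BS}). If $\varrho_1,\varrho_2$ are smooth and positive on a compact interval, the operator with kernel $\varrho_1(y)(y-z)^q\mathbf 1_{\{y>z\}}\varrho_2(z)$, $q\in\{0,1\}$, has singular values
$$s_k\sim\Big(\frac1{\pi k}\int(\varrho_1\varrho_2)^{1/(q+1)}\Big)^{q+1}.$$
The eigenvalues of $\Gamma_g$ are the squared singular values of the kernel $\sqrt\nu e^{-\nu x/2}g(x-u)e^{-\kappa u}$. Restricting $x$ and $u$ to $[0,U]$ can only decrease them.

In case (a), replace $g(x-u)$ by $g_0\mathbf 1_{\{x>u\}}$. Weyl's law then applies with $\varrho_1\varrho_2=\sqrt\nu g_0e^{-u/2}$. The difference between the two kernels is Lipschitz. Up to rank one, it is the Volterra operator composed with a Hilbert--Schmidt operator. Its singular values are thus $O(k^{-3/2})$, and by Ky Fan's inequality it does not affect the asymptotics.

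In case (b), $g(x-u)e^{-\kappa u}=(\psi(x)-\psi(u))_+$. After the unitary change of variables $y=\psi(x)$, $z=\psi(u)$, Weyl's law applies with $(\varrho_1\varrho_2)^{1/2}dz=\nu^{1/4}e^{-u/4}du$.

In both cases the restricted operator has $s_k^2\sim\nu g_0^2\{p(1-e^{-U/p})/(\pi k)\}^p$. Sum over $k>m$ and let $U\to\infty$. \hfill$\square$

\begin{lemma}\label{four}
Assume (A1)--(A2) and let $\epsilon>0$. For $m\ge m_0(\epsilon,g,d)$ there is an $m$-register estimator whose weights $w_n$, almost surely, sum to one for large $n$ and satisfy
$$\limsup_n\Big|\sqrt{N_n}\Big(\int g\,dM\Big)w_n-\mathbf g_n\Big|^2\le(1+\epsilon)C_gm^{1-p}.$$
\end{lemma}
{\it Proof.} Fix $\eta\in(0,1)$ and put $P=\eta+\eta^2$. Let $\xi:\R\to[0,1]$ be smooth, equal to $1$ on $[0,\eta]$, and supported in the interior of an interval $I$ of length $P$. For $D\ge1$ let $H_D(y,\cdot)$ be the Fourier partial sum of order $D$, on $I$, of $u\mapsto\xi(u)g(y-u)$. Put $H_0=0$. For $u\in[0,\eta]$, let $e_D(x)=H_D(x+u,u)-g(x)$, which vanishes for $x<-P$.

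The periodic Bernoulli function $\Theta(x)=P^{-1}\sum_{k\ne0}(2\pi\mathrm ik/P)^{-p/2}e^{2\pi\mathrm ikx/P}$ has a $q$-th derivative with a unit jump at $0$. So the periodic extension of $u\mapsto\xi(u)g(y-u)-g_0\xi(y)\Theta(y-u)$ has a Lipschitz $q$-th derivative, with constant $O(1+y_+)$. The classical Jackson--Lebesgue bound for partial sums gives
$$e_D(x)=-g_0\xi(x+u)\Theta_D(x)+O\big((1+x_+)D^{-p/2}\ln D\big),$$
where $\Theta_D$ is the part of $\Theta$ with $|k|>D$. By Parseval's identity, uniformly in $u$ as $D\to\infty$,
\begin{equation}\label{fe}
\int e_D^2\,\nu e^{-\nu x}dx\le(e^P+o(1))\frac{\nu g_0^2}{(p-1)\pi^p}\Big(\frac P{2D}\Big)^{p-1},\qquad\int e_D\,\nu e^{-\nu x}dx=O\Big(\frac{\ln D}{D^{p/2}}\Big).
\end{equation}
The second bound uses the absolute summability of the Fourier coefficients of $\xi(x+u)e^{-\nu x}$.

Now fix a large $D$ and put $D_j=\lfloor De^{-j\eta/p}\rfloor$. Call $[k\eta,(k+1)\eta)$ epoch $k$. If $\ln n$ is in epoch $k$ and $\ln i$ is in epoch $k-j$, give observation $i$ the weight $H_{D_j}(x_i-k\eta,\ln n-k\eta)$. Then divide the weights by their sum.

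To compute this recursively, keep for the epoch that is $j\ge0$ steps ahead, when $D_j\ge1$, the $2D_j+1$ real Fourier coefficients of its weighted sum of responses. Earlier observations contribute polynomials of no higher order, so each new coefficient starts from zero. This takes at most $2D/(1-e^{-\eta/p})+O(\ln D)$ registers. We may thus take $2D\sim m(1-e^{-\eta/p})$.

It suffices to consider subsequences along which $\ln n$ modulo $\eta$ converges to some $u\in[0,\eta]$. Lemma \ref{lln} applies along them. The limiting profile before normalization is $g+e$, where $e(b,\cdot)=e_{D_j}$ on an interval of $b$ with $\int e^bdb\le(e^\eta-1)e^{-j\eta}$. The squared norm in the statement tends to
$$(1+\mu)^{-2}\int(e-\mu g)^2dM,\qquad\mu=\int e\,dM\Big/\int g\,dM.$$
We have $1+D_j\ge De^{-j\eta/p}$. So \eqref{fe} gives $\mu=O(D^{-p/2}\ln D)$ and, by dominated convergence in $j$,
$$\limsup_{m\to\infty}\ m^{p-1}\sup_u\int e^2dM\le\frac{e^P\nu g_0^2}{(p-1)\pi^p}\,\frac{P^{p-1}(e^\eta-1)}{(1-e^{-\eta/p})^p}.$$
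The right side tends to $C_g$ as $\eta\to0$, and $\mu^2=o(m^{1-p})$. \hfill$\square$

\subsection{Proofs of the main results}
\subsubsection{Proof of Proposition \ref{bench}}
By Lemma \ref{ident}, $\Delta_n\ge N_n(Q_n-R_n^\circ)/\sigma^2\to0$ for every linear estimator. The triangular weights are $f/\sum f_i=(1+o(1))w_n^\circ$, by \eqref{sums}, and they have $\Pi=0$. Since $N|w_n^\circ|^2$ and $N\langle w_n^\circ,f\rangle^2=O(Na^2)$ are bounded, \eqref{id2} gives $\Delta_n\to0$.

If $\kappa>0$, then \eqref{sums} for the expectations gives $N(v)R^\circ(v)\to\sigma^2(1-\kappa)/\kappa$. Together with $N(v+x)/N(v)\to e^{2\kappa x}$, this yields \eqref{size}. If $\kappa=0$, then \eqref{Ro}, which is equally valid for real $v$, gives $R^\circ=L^2\{h^2-(2+o(1))ha\}$. By Lemma \ref{scale},
$$R^\circ(v+x)-R^\circ(v)=(-2x+o(1))L^2ha=(-2x+o(1))\sigma^2/N(v),$$
which is \eqref{size}. \hfill$\square$

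\subsubsection{Proof of Theorem \ref{lower}}
Take $g=\psi_+$ and $\hat{\mathbf g}_n=\sqrt{N_n}\,w_n^\circ/(1-\kappa)$. By Lemmas \ref{lln} and \ref{ident}, $|\hat{\mathbf g}_n-\mathbf g_n|\to0$ almost surely. If $w_n$ are the weights of an $m$-register estimator, so are $w_n'=\sqrt{N_n}\,w_n/(1-\kappa)$. By \eqref{id1},
$$\Delta_n\ge(1-\kappa)^2|w_n'-\hat{\mathbf g}_n|^2+o(1).$$
The function used in \eqref{id1} is not random and $\Eb Q_n\ge R_n^\circ$. So the unconditional version of $\Delta_n$ is at least $(1-\kappa)^2\Eb|w'_n-\hat{\mathbf g}_n|^2$. The theorem follows from Lemmas \ref{rank} and \ref{weyl}, since $C_g=256\nu/(3\pi^4)$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{upper}}
By \eqref{count} there are at most $m$ registers when $m$ is large, and the weights are nonnegative by construction. Note that $\omega\le\delta^{1/8}$ and $16^{-J}\le16\,\delta^{7/2}$.

With $v=\ln n$, write
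$$\varphi_i(h_n)/a(v)=\psi_v(x_i-v)_++e_n(\ln i-v,\,x_i-v),$$
where $e_n(b,x)$ is the interpolation error for the grid in force at time $v+b$. Consecutive points of $T_i\cup\{y_i^+\}$ are at most $\omega$ apart. Hence $0\le\varphi_i(h_n)\le(h(v-\omega)-t_i)_+$, and in the same way
\begin{equation}\label{dom}
|e_n(b,x)|\le(\psi_v(x)-\psi_v(-\omega))_+.
\end{equation}
It suffices to consider subsequences along which $v$ modulo $\omega$ converges. For $b$ outside a countable set, the grid seen from $v$ then converges. So $e_n\to e$ in the sense of Lemma \ref{lln}, where $e$ is the interpolation error with $\psi$ in place of $\psi_v$. The bounds below are uniform over these subsequences.

Let $0\le j\le J$ and $j\Lambda-\omega<-b\le(j+1)\Lambda-\omega$. On this range $\int e^bdb\le\frac{15}{16}e^\omega16^{-j}$. The first multiple of $2^j\delta$ after $v$ was already in the grid at time $v+b$. The preceding multiple was there too, unless it lay before the first point of that grid. So $v$ lies in a grid cell of length at most $2^j\delta$.

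In the variable $y=\psi(x)$ this cell is an interval $[-\theta l,(1-\theta)l]$, with $\theta\in[0,1]$ and $l\le e^\omega2^j\delta$. The error is
$$e=(1-\theta)(y+\theta l)_++\theta(y-(1-\theta)l)_+-y_+,$$
the tent on this interval with height $\theta(1-\theta)l$ at $0$. Therefore
$$\int(e^2+2e\,y_-)\,dy=\frac{\theta^2(1-\theta)^2l^3}3+\frac{\theta^3(1-\theta)l^3}3=\frac{\theta^2(1-\theta)l^3}3\le\frac{4l^3}{81}.$$
On the cell, $\nu e^{-\nu x}dx\le\nu e^\omega dy$. By \eqref{dom}, the remaining range $-b>(J+1)\Lambda-\omega$ contributes $O(16^{-J})$ to each integral below. As $\delta\to0$ we obtain
\begin{align}
\int(e^2+2e\psi_-)\,dM&\le\frac4{81}\cdot\frac{15}{16}\,\nu e^{5\omega}\delta^3\sum_{j\ge0}\frac{8^j}{16^j}+O(16^{-J})=\Big(\frac5{54}+o(1)\Big)\nu\delta^3,\label{u1}\\
\int|e|(1+|\psi|)\,dM&\le c\,\delta^2\sum_{j\ge0}\frac{4^j}{16^j}+O(16^{-J})=O(\delta^2).\label{u2}
\end{align}

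Put $\mu=(1-\kappa)\int e\,dM=O(\delta^2)$ and $\tilde e=(e-\mu\psi_+)/(1+\mu)$. By Lemma \ref{lln}, the denominator of \eqref{est} is equivalent to $aN(1+\mu)/(1-\kappa)$, so it is eventually positive. The vector $N(w_n-w_n^\circ)$ then has limiting profile $(1-\kappa)\tilde e$. By \eqref{sc2}, $L^2a^2N/\sigma^2\to\kappa(1-\kappa)/\nu$. Hence \eqref{id2} and Lemma \ref{lln} give, along the subsequence,
$$\Delta_n\to(1-\kappa)^2\left[\int(\tilde e^2+2\tilde e\psi_-)\,dM+\frac{\kappa(1-\kappa)}\nu\Big(\int\tilde e\psi\,dM\Big)^2\right].$$
By \eqref{u2}, the last term is $O(\delta^4)$, and replacing $\tilde e$ by $e$ changes the first by $O(\delta^4)$. Since $\delta\sim2\Lambda/m$, \eqref{u1} yields
$$\limsup_n\Delta_n\le\Big(\frac{20}{27}\Lambda^3+o(1)\Big)\frac{\nu(1-\kappa)^2}{m^3}\qquad(m\to\infty).$$
The remainder depends only on $m$ and $d$, and $\frac{20}{27}(\ln16)^3<15.8$. \hfill$\square$

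\subsubsection{Proof of Corollary \ref{loclin}}
The proofs above use $\|x-\chi\|$ only as a nonnegative function that vanishes at $\chi$. They apply to its square, with $d=d_0/2$. The corresponding class $\cal L$ is contained in the class of the corollary. So the lower bounds follow from Proposition \ref{bench} and Theorem \ref{lower}, because $\inf_mm^3\gamma_m>0$.

Let $w_i$ be either the normalized triangular weights or the weights of \eqref{est}, and put $z_i=(\X_i-\chi)/\sqrt{h_n}$. The $z_i$ with $w_i>0$ are uniformly bounded. Apply the proof of Lemma \ref{lln} to the counts restricted to cones with vertex $\chi$, taken from a countable convergence-determining family. It shows that the lemma still holds with the direction of $z_i$ as a third coordinate, uniformly distributed in the limit.

The weights do not depend on the direction. So, almost surely, the weighted mean $\bar z$ of the $z_i$ tends to $0$, and their weighted covariance matrix $\Sigma$ eventually has a bounded inverse. The local linear fit with weights $w_i$ is the linear estimator with weights
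$$w_i\{1-\bar z^\top\Sigma^{-1}(z_i-\bar z)\}=w_i(1+o(1)),$$
uniformly in $i$. These sum to one and annihilate linear terms. Their risk over the class of the corollary is thus $1+o(1)$ times the risk of $(w_i)$ over $\cal L$.

For \eqref{est}, the fit needs one set of registers for $Y_i$ and one for each coordinate of $Y_i(\X_i-\chi)$. Apply Proposition \ref{bench}, and Theorem \ref{upper} with $\lfloor m/(d_0+1)\rfloor$ in place of $m$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{track}}
Let $\hat w_n$ be the weights of $\hat r_n$, let $g$ be the profile of case (a) or (b), and put $\hat{\mathbf g}_n=\sqrt{N_n}(\int g\,dM)\hat w_n$. By Lemmas \ref{scale} and \ref{lln}, almost surely $|\hat{\mathbf g}_n-\mathbf g_n|\to0$ and $|\hat{\mathbf g}_n|^2\to\int g^2dM$. This integral equals $M_2$ in case (a) and $2/(1-\kappa)$ in case (b), so that $\theta_m=C_gm^{1-p}/\int g^2dM$. By (A3), the ratio of variances is
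$$\Big|\sqrt{N_n}\Big(\int g\,dM\Big)w_n-\hat{\mathbf g}_n\Big|^2\Big/|\hat{\mathbf g}_n|^2.$$
The lower bound follows from Lemmas \ref{rank} and \ref{weyl}, and the upper bound from Lemma \ref{four}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ACT} A. Amiri, C. Crambes and B. Thiam, Recursive estimation of nonparametric regression with functional covariate, {\it Comput. Statist. Data Anal.} 69 (2014).
\bibitem{AT} A. Amiri and B. Thiam, Consistency of the recursive nonparametric regression estimation for dependent functional data, arXiv:1304.5217 (2013).
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak, Asymptotic behavior of the spectrum of weakly polar integral operators, {\it Math. USSR Izv.} 4 (1970).
\bibitem{DV} P. Dewilde and A.-J. van der Veen, {\it Time-Varying Systems and Computations}, Kluwer, 1998.
\bibitem{Fan} J. Fan, Local linear regression smoothers and their minimax efficiencies, {\it Ann. Statist.} 21 (1993).
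\bibitem{FV} F. Ferraty and P. Vieu, {\it Nonparametric Functional Data Analysis}, Springer, 2006.
\bibitem{HP} P. Hall and P. Patil, On the efficiency of on-line density estimators, {\it IEEE Trans. Inform. Theory} 40 (1994).
\bibitem{KX} E. Kong and Y. Xia, On the efficiency of online approach to nonparametric smoothing of big data, {\it Statist. Sinica} 29 (2019).
\bibitem{Mas} A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, {\it Electron. J. Stat.} 6 (2012), 1745--1778.
\bibitem{QL} M. Quan and Z. Lin, Optimal one-pass nonparametric estimation under memory constraint, {\it J. Amer. Statist. Assoc.} 119 (2024).
\bibitem{Res} S. I. Resnick, {\it Extreme Values, Regular Variation, and Point Processes}, Springer, 1987.
\bibitem{SY} J. Sacks and D. Ylvisaker, Linear estimation for approximately linear models, {\it Ann. Statist.} 6 (1978).
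\bibitem{YY} Y. Yang and F. Yao, Online estimation for functional data, {\it J. Amer. Statist. Assoc.} 118 (2023).
\end{thebibliography}
\end{document}
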